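\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\zmax}{z_{\max}}
\newcommand{\zmin}{z_{\min}}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem*{thmA}{Theorem A}
\newtheorem*{thmB}{Theorem B}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\newtheorem*{sketch}{Sketch of the proof}
\newtheorem*{Not}{Notations}

\title{Demographic Prisoner's Dilemma: removing the bound on the population}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Gibaud's Demographic Prisoner's Dilemma, cooperators and defectors walk on a finite torus, accumulate payoffs, reproduce when wealthy and die when ruined. At most $K$ individuals are ever created. We show that neither the known extinction theorem nor the known coexistence theorem extends to $K=\infty$. We find the criterion that replaces them, for every fixed torus and all admissible payoffs. It compares the ruin probabilities of a newborn cooperator and of a newborn defector.

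Start with at least two cooperators and one defector. When the criterion holds, cooperators die out almost surely for $K=\infty$, and for finite $K$ they survive with probability $(\log K)^{-1/\kappa+o(1)}$, for an explicit integer $\kappa$. This happens for arbitrarily large Rewards. When it fails, their survival probability is positive for $K=\infty$ and stays bounded away from zero as $K\to\infty$. This happens for arbitrarily small Rewards.
\end{abstract}

\tableofcontents

\section{Introduction}

Epstein \cite{Ep} introduced the Demographic Prisoner's Dilemma and observed in simulations that cooperation persists among players without memory. Dorofeenko and Shorish \cite{DS} studied a reaction-diffusion approximation. Gibaud \cite{G16,G17} formulated the model as a Markov process and proved limit theorems for it. The model of \cite{G17} is the following.
\begin{enumerate}
\item Individuals perform independent simple random walks of rate $d>0$ on $(\Z/m\Z)^2$. Each is a cooperator or a defector for life. Each has a wealth, and dies when this wealth is no longer positive.
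\item Each pair of living individuals on the same site plays at rate $v>0$. Two cooperators gain $\bR$ each. In a mixed pair the defector gains $\bT$ and the cooperator loses $\bS$. Of two defectors, one chosen by a fair coin loses $2\bP$. The payoffs satisfy $\bT>\bR>0$ and $\bS>\bP>0$.
\item An individual with wealth above $w_c$ gives birth at rate $b>0$. The child has the strategy and the position of its parent, and takes from it a wealth $w_0\in(0,w_c)$.
\item Births stop once $K$ individuals have been created, the initial ones included.
\end{enumerate}
The last rule follows the formal definition in \cite[Section 2.1]{G17}, where the label of a dead individual is not reused. For $K=\infty$ the rule is dropped. Since the last defector cannot die, survival of the cooperators means coexistence.

Two theorems on this process are given in \cite{G17}. Cooperators die out almost surely if $\mu\bR<\bS$. The initial individuals live forever with positive probability if $\nu(\bS+w_0)<\bR$ and $\nu'(2\bP+w_0)<\bT$. The constants $\mu,\nu,\nu'$ do not depend on the payoffs, but they depend on $K$, and both proofs use the finiteness of $K$. We know of no published result on the long-time behaviour for $K=\infty$, or on the size of the survival probability for large $K$.

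One could hope that $K$ is only a technical device. We show that without it both statements become false.

\begin{Not}
$\PP^K_\sigma$ is the law of the process started from the finite configuration $\sigma$, and $\tau\le\infty$ is the first time at which no cooperator is alive. In all limits, $\sigma$ and the parameters other than $K$ are fixed.
\end{Not}

\begin{thmA}
Suppose that $2\bP\le\bS$, and let $\kappa=\lceil w_0/\bS\rceil$. For all $\bT>\bR>0$ and every $\sigma$ with at least two cooperators and one defector,
\[
\PP^\infty_\sigma(\tau>t)=t^{-1/\kappa+o(1)}\quad(t\to\infty),\qquad
\PP^K_\sigma(\tau=\infty)=(\log K)^{-1/\kappa+o(1)}\quad(K\to\infty).
\]
In particular, cooperators die out almost surely when $K=\infty$.
\end{thmA}

\begin{thmB}
Suppose that $\lceil w_0/(2\bP)\rceil<\lceil w_0/\bS\rceil$, for instance that $\bS<w_0\le2\bP$. For all $\bT>\bR>0$ and every $\sigma$ with at least two cooperators and one defector,
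\[
\liminf_{K\to\infty}\PP^K_\sigma(\tau=\infty)>0.
\]
For $K=\infty$, the proportion of cooperators tends to $1$ with positive probability.
\end{thmB}

By Theorem A, no choice of $\nu,\nu'$ makes the coexistence theorem true for $K=\infty$, or makes its probability uniform in $K$. By Theorem B, no choice of $\mu$ makes the extinction theorem true for $K=\infty$. Both are special cases of a dichotomy that covers all parameters, Theorems \ref{thm:ext} and \ref{thm:coex}.

Here is the intuition. In a large population games are much faster than births. A newborn is almost at once either ruined or so wealthy that it reproduces at the maximal rate $b$. During growth, selection therefore acts only through infant mortality. If this favours defectors, their share creeps up until the population crashes. Cooperators are then saved only if the bound $K$ is reached first. But the coin, which \cite{G17} adds to Epstein's payoffs, can make infancy more dangerous for a defector than for a cooperator.

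That a larger capacity can destabilise a population recalls Rosenzweig's paradox of enrichment \cite{Ro}. That variance can reverse selection is known in other models \cite{Gi,Wa}. Our proofs use two classical methods: averaging of a fast variable \cite{Ku}, and a Foster criterion with state-dependent steps checked through fluid limits \cite{MT,Da}. Lemma \ref{lem:freeze} uses the ghost system of \cite{G17}. The main difficulty is that almost sure extinction requires control of all large configurations, whatever their distribution of wealth and positions.

Section \ref{sec:model} states the two general theorems and sketches their proofs. Section \ref{sec:large} describes large populations. Sections \ref{sec:proofs} and \ref{sec:tech} contain the proofs.

\section{Spatial Model}\label{sec:model}

\subsection{Model}

A configuration is a finite list of living individuals with their strategies, positions $X^i$ and wealths $Y^i$. The number of individuals created is dominated by a Yule process of rate $b$, so the process is well defined for $K=\infty$.

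\begin{Not}
$C_x$ and $D_x$ are the numbers of living cooperators and defectors at the site $x$, and $N_x=C_x+D_x$. Their sums over $x$ are $C,D,N$, and $N$ is the \emph{size}. We set $z_x=D_x/C_x\in[0,\infty]$, with any convention on empty sites. The extreme values of $z_x$ are $\zmin$ and $\zmax$. The largest wealth of a cooperator is $W$. The letter $A$ stands for either type, $C$ or $D$. Finally
\[
z_C=\bR/\bS\ <\ z_D=\bT/\bP .
\]
\end{Not}

For $z\in[0,\infty]$, consider a player of type $A$ with initial wealth $w_0$, who never gives birth. Its successive opponents are independent, and are defectors with probability $z/(1+z)$. Let $p_A(z)$ be the probability that its wealth stays positive forever. Thus $p_C$ concerns a random walk with steps $\bR,-\bS$, and $p_D$ one with steps $\bT,-2\bP,0$. The criterion is
\begin{equation}\label{E}
p_D(z)>p_C(z)\quad\text{for all } z\in(0,z_C). \tag{E}
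\end{equation}
It does not involve $m,d,v,b$ or $w_c$.

\begin{lem}\label{lem:walk}
\begin{enumerate}
\item[(a)] The function $p_A$ is continuous and nonincreasing, with $p_A(0)=1$. It is positive and analytic on $[0,z_A)$, and zero elsewhere. If games occur at rate $1$, the probability of surviving up to time $r$ is $p_A(z)+O(r^{-1/3})$, uniformly in $z$.
\item[(b)] If $2\bP\le\bS$, then \eqref{E} holds and $p_D-p_C$ has a zero of order $\lceil w_0/\bS\rceil$ at $0$.
\item[(c)] If $\lceil w_0/(2\bP)\rceil<\lceil w_0/\bS\rceil$, then $p_D(z)<p_C(z)$ for all small $z>0$.
\end{enumerate}
\end{lem}

With this lemma, Theorems A and B follow from the next two theorems.

\subsection{Almost sure extinction}

\begin{thm}\label{thm:ext}
Assume \eqref{E}, and let $\kappa\ge1$ be the order of the zero of $p_D-p_C$ at $0$. If $\sigma$ contains a defector, then $\PP^\infty_\sigma(\tau<\infty)=1$. If $\sigma$ also contains at least two cooperators, then
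\[
\PP^\infty_\sigma(\tau>t)=t^{-1/\kappa+o(1)},\qquad
\PP^K_\sigma(\tau=\infty)=(\log K)^{-1/\kappa+o(1)}.
\]
\end{thm}

\begin{sketch}
\begin{enumerate}
\item While defectors are rare, the population grows exponentially and $z'$ is of order $z^{\kappa+1}$. We call this a boom. With probability about $u$ a boom starts from $z\approx u$. It then lasts about $u^{-\kappa}$, to be compared with the time $\log K$ needed to reach the bound.
\item In any large population where defectors are not rare, a maximum principle pushes all the ratios $z_x$ above $z_C$. Cooperators then lose wealth.
\item After a boom, the defectors cannot destroy one another fast enough to spare the cooperators. Indeed, a positive fraction of them follow the best itinerary that a cooperator could take, and they earn more along it.
\item Hence a combination of $W$ and $N$ is a Lyapunov function.
\end{enumerate}
\end{sketch}

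\subsection{Coexistence}

\begin{thm}\label{thm:coex}
Assume that \eqref{E} fails, and let $\sigma$ contain at least two cooperators and one defector. Then
\[
\PP^\infty_\sigma(\tau=\infty)>0,\qquad \liminf_{K\to\infty}\PP^K_\sigma(\tau=\infty)>0.
\]
If $p_D(z)<p_C(z)$ for all small $z>0$, then also $\PP^\infty_\sigma\big(D(t)/C(t)\to0\big)>0$.
\end{thm}

\begin{sketch}
A point $z_1\in(0,z_C)$ with $p_D(z_1)\le p_C(z_1)$ is a barrier for the deterministic evolution of $\zmax$. Below it the population grows exponentially, so the random errors are summable. If the bound $K$ is reached, it freezes a composition that is favourable to cooperators.
\end{sketch}

\section{Large populations}\label{sec:large}

From now on $K=\infty$, unless we say otherwise. The results of this section do not use \eqref{E}.

\subsection{Conventions and reminders}

We start from a configuration of size $n$ and work up to a fixed time $H$. An event holds \emph{with overwhelming probability} (w.o.p.) if it fails with probability $O(n^{-k})$ for every $k$, uniformly over the initial configurations considered. The bounds $O(\cdot)$ and $o(\cdot)$ are deterministic and uniform in the same sense. They may depend on $H$ and on other fixed constants. The letters $c,c',c''$ denote positive constants that may change from line to line.

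We use three standard facts.
\begin{itemize}
\item \emph{Freedman's inequality} \cite{Fr,DZ}. If a martingale $M$ has jumps bounded by $J$ and predictable quadratic variation bounded by $V$, then
\[
\PP(\sup|M-M_0|\ge y)\le2e^{-y^2/(2V+2Jy)}.
\]
So for fixed $J$, its fluctuations are $O((1+\sqrt V)\log^2n)$ w.o.p.
\item \emph{Meyer's theorem} \cite{Me}. Finitely many counting processes with continuous compensators and no common jumps can be written, on an enlarged space, as independent unit Poisson processes evaluated at these compensators.
\item \emph{Independence of the walks.} We let each walk continue after the death of its owner. Take at least $cn$ individuals chosen at a fixed time, and a set of future paths that has probability at least $c'$ from every site. Then w.o.p.\ at least $cc'n/2$ of their walks lie in this set.
\end{itemize}

\subsection{Averaged dynamics}

Let $\Delta$ be the generator of one walk. Up to $O(1)$, the drifts of wealth at the site $x$ are
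\[
g^C_x=v(\bR C_x-\bS D_x),\qquad g^D_x=v(\bT C_x-\bP D_x).
\]
Put
\[
U(t)=\int_0^t\max_xg^C_x(s)\,ds,\qquad \theta=n^{-2/3}.
\]
A living individual is \emph{poor} if its wealth is at most $\log^5n$. Let $Q_A$ be the number of poor individuals of type $A$.

\begin{prop}\label{prop:fluid}
W.o.p.\ the following hold for all $0\le s\le t\le H$, all $x$, both types $A$, and each fixed $\delta>0$.
\begin{enumerate}
\item[(a)] $O(n)$ individuals are created, and $N(t)\le e^{b(t-s)}N(s)+o(n)$. There are $O(n(t-s)+\log^4n)$ moves and births in $[s,t]$. No line of descent contains more than $\log^2n$ births.
\item[(b)] If $i$ has type $A$ and is alive on $[s,t)$, then
\[
Y^i(t)-Y^i(s)=\int_s^tg^A_{X^i(r)}(r)\,dr+O\Big(\big(1+\sqrt{n(t-s)}\big)\log^2n\Big).
\]
If the integrand is at least $\delta n$, this is at least $\delta n(t-s)/2-O(\log^4n)$.
\item[(c)] If $C(t)>0$, then $W(t)\le W(0)+U(t)+o(n)$.
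\item[(d)] $\displaystyle A_x(t)-A_x(s)\le\int_s^t\big(\Delta A_x+b\,p_A(z_x)A_x\big)+O(n^{9/10})$.
\item[(e)] If $g^A_x\ge\delta n$ on $[s,t)$, the reverse inequality holds with an error $O(n^{9/10}+\sup_{[s,t]}Q_A)$.
\item[(f)] If $t\ge1/2$, then $Q_D(t)=O(n^{9/10})$.
\end{enumerate}
\end{prop}

By (a), the total variation of each $A_x$ on $[0,H]$ is $O(n)$. The next lemma says that a population which does not collapse occupies every site.

\begin{lem}\label{lem:spread}
There is $c_0\in(0,1)$ such that w.o.p.\ either $N(1)\le n/2$, or $\min_xN_x\ge c_0n$ on some interval $I\subset[1/2,1]$ of length $c_0$.
\end{lem}

Let $q\le m^{-2}$ be the smallest transition probability of a walk in unit time, and let $c_1=e^{-b}\min\{c_0/4,\ q/(2+2z_C)\}$.

\begin{definition}
An individual is \emph{rich} if its wealth is at least $N^{1/4}$. For $z<z_C$, a configuration is \emph{$z$-healthy} if $\min_xC_x\ge c_1N$, $\zmax\le z$, and all but at most $\sqrt N$ individuals are rich.
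\end{definition}

Let $\varphi_t$ be the flow on $[0,z_C)$ of the equation
\[
z'=F(z),\qquad F(z)=bz\big(p_D(z)-p_C(z)\big).
\]

\begin{prop}\label{prop:step}
Fix $z>0$ such that $\hat z=\max_{t\le1}\varphi_t(z)<z_C$. From a $z$-healthy configuration of size $n$, w.o.p.\ the following hold for all $t\le1$.
\begin{enumerate}
\item[(a)] $\min_xC_x(t)\ge\min_xC_x(0)-o(n)$, and $\zmax(t)\le\varphi_t(\zmax(0))+O(n^{-1/10})$.
\item[(b)] $\zmin(1)\ge\max\{\varphi_1(\zmin(0)),\ c\,\zmax(0)\}-O(n^{-1/10})$.
\item[(c)] $N(t)\le e^bn+o(n)$, $\ N(1)\ge e^{b\min_Ap_A(\hat z)}n-o(n)$, and $W(1)\le W(0)+2v\bR e^bn$.
\item[(d)] An initially rich individual keeps a wealth of at least $n^{1/4}/2$ and is rich at time $1$. The same holds for any individual from the moment it has been alive for a time $\theta$. At each time this covers all but $O(\sqrt n)$ living individuals.
\item[(e)] The configuration at time $1$ is $\zmax(1)$-healthy. If $D(0)>0$, it contains a rich defector.
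\end{enumerate}
\end{prop}

A unit of time that starts from a $z$-healthy configuration is called a \emph{step}. The step is \emph{successful} if (a)--(e) hold.

\section{Proofs on the Spatial Model}\label{sec:proofs}

We begin with two tools that serve for both theorems.

\medskip\noindent\textbf{Reaching a healthy configuration.}
Suppose there are two cooperators, or one with wealth above $w_c$. For any large $n'$, we can prescribe a list of moves, births and games among cooperators that leads to $n'$ cooperators on each site, all rich, with $W$ no smaller and the same defectors. Given $z\in(0,z_C)$, this configuration is $z$-healthy when $n'$ is large. The length of the list is bounded in terms of $n'$ and the initial size. So the probability of being there at time $1$ is bounded below in terms of these two numbers. By adding games between defectors, we can also arrange with positive probability that only one defector remains.

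\begin{lem}\label{lem:freeze}
Fix $z$ as in Proposition \ref{prop:step}. There is $n_*$ with the following property. Let $\mathcal G_K$ be the event that the $K$-th individual is created during a successful step of initial size at least $n_*$. Then $\PP^K_\sigma(\tau=\infty)\ge\frac12\PP^\infty_\sigma(\mathcal G_K)$.
\end{lem}

\begin{proof}
The two processes agree until the $K$-th individual is created. Let $n$ be the size at that time. On $\mathcal G_K$, $n$ is large, $g^C_x\ge cn$ for all $x$, and all but $O(\sqrt n)$ individuals have wealth at least $cn^{1/4}$. By the strong Markov property, it suffices to prove survival w.o.p.\ from such a configuration when there are no births.

Let $G$ be the set of cooperators with wealth at least $cn^{1/4}$. Let walks and encounters continue after death. For $i\in G$, let $\tilde Y^i$ start from $Y^i(0)$, gain $\bR$ at each encounter with a member of $G$, and lose $\bS$ at each encounter with a defector. Up to and including the first death in $G$ we have $Y^i\ge\tilde Y^i$. So it suffices to show that all the $\tilde Y^i$ stay positive.

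Let $G_x$ and $\tilde D_x$ count the walks of $G$ and of the defectors at $x$. The mean of $\bR G_x-\bS\tilde D_x$ solves the heat equation, so it stays above $c'n$. By independence and a union bound over a time grid of mesh $n^{-1/2}$, w.o.p.\ these counts are within $o(n)$ of their means for all $t\le n$. Freedman's inequality then gives $\tilde Y^i(t)\ge Y^i(0)-O(\log^4n)>0$ for all $i\in G$ and $t\le n$.

The positions of a pair form a finite irreducible chain. So for fixed $\eta>0$, the pair has $(1\pm\eta)vt/m^2$ encounters by time $t$, except with a probability exponentially small in $t$. W.o.p.\ this holds for all pairs and all $t\ge n$. Since $\bR(|G|-1)-\bS D(0)\ge c'n/2$, a small $\eta$ gives $\tilde Y^i(t)>0$ for $t\ge n$.
\end{proof}

\subsection{Almost sure extinction}

In this subsection we assume \eqref{E}, and every configuration contains a defector. Then $F>0$ on $(0,z_D)$. Fix $z_*\in(z_C,z_D)$.

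We use the following form of Gronwall's lemma three times. Let $u_x$ be functions on $[s,H]$ with jumps $O(1)$ and $u_x(s)\le o(n)$. Suppose there is a constant $L$ such that, for each fixed $\delta>0$,
\begin{equation}\label{eq:G}
u_x(t)-u_x(r)\le L\int_r^t\max_yu_y^++o(n)\quad\text{whenever $u_x\ge\delta n$ on $[r,t)$.}
\end{equation}
Then $u_x\le o(n)$ on $[s,H]$. Indeed, going back to the last time at which $u_x<\delta n$ gives $\max_xu_x^+(t)\le\delta n+o(n)+L\int_s^t\max_yu_y^+$, and $\delta$ is arbitrary. Note also that $\Delta u_x\le d\max_yu_y^+$ when $u_x\ge0$.

\subsubsection{When defectors are not rare}

\begin{lem}\label{lem:max}
For $\zeta_0\in(0,z_*]$ there is $a>0$ such that the following holds on the event of Proposition \ref{prop:fluid}. If $s\ge1/2$ and $D_x(s)\ge\zeta_0C_x(s)$ for all $x$, then for all $x$ and $t\in[s,H]$,
\[
D_x(t)\ge\zeta(t)C_x(t)-o(n),\qquad\text{where }\zeta(t)=\min\{z_*,\ \zeta_0+a(t-s)\}.
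\]
\end{lem}

\begin{proof}
Take $2a=\min_{[\zeta_0,z_*]}F$ and $u_x=\zeta C_x-D_x$. Suppose that $u_x\ge\delta n$ on $[r,t)$. There $z_x<\zeta$ and $g^D_x\ge v\bP\delta n$. We apply Proposition \ref{prop:fluid}(d) to $C_x$, and (e), (f) to $D_x$. Since $\zeta$ is nondecreasing, an integration by parts gives
\[
u_x(t)-u_x(r)\le\int_r^t\Big(\Delta u_x+\big[a+b\zeta p_C(z_x)-bz_xp_D(z_x)\big]C_x\Big)+o(n).
\]
The bracket is continuous on the compact set $\{0\le z_x\le\zeta,\ \zeta_0\le\zeta\le z_*\}$, and it is at most $-a$ when $z_x=\zeta$. So it is at most $L(\zeta-z_x)$ for some $L$. As $(\zeta-z_x)C_x=u_x$, we obtain \eqref{eq:G}.
\end{proof}

\begin{lem}\label{lem:decline}
For $\zeta_0\in(0,z_*]$ there are an integer $t_0$ and constants $B,c>0$, independent of $H$, such that the following holds w.o.p. If $D_x\ge\zeta_0C_x$ for all $x$ at some time in $[1/2,1]$, then for all integers $t_0\le r\le t\le H$,
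\begin{equation}\label{eq:dec1}
U(t)-U(r)\le Bn-c\int_r^tN+o(n).
\end{equation}
Moreover, given an integer $r\ge t_0$ and $\Lambda\ge1$, if $H$ is large enough, then
\begin{equation}\label{eq:dec2}
U(t)+\Lambda N(t)\le U(r)+n\quad\text{for some }t\in[r,H].
\end{equation}
\end{lem}

\begin{proof}
Take $t_0\ge1+z_*/a$. After time $t_0$ we have $D_x\ge z_*C_x-o(n)$, and therefore
\begin{equation}\label{eq:neg}
g^C_x\le-c'N_x+o(n),\qquad p_C(z_x)C_x=o(n).
\end{equation}
Summing Proposition \ref{prop:fluid}(d) over $x$ gives $C\le2e^{bt_0}n$ on $[0,H]$. Let $u_x=D_x-2(1+z_D)e^{bt_0}n$. When $u_x>0$ we have $p_D(z_x)=0$, so (d) gives \eqref{eq:G}. Hence $N\le B'n$ on $[0,H]$, with $B'$ independent of $H$.

Apply Lemma \ref{lem:spread} at each integer time $j$ such that $N(j)\ge\sqrt n$. Together with Proposition \ref{prop:fluid}(a), it gives in all cases
\[
N(j+1)\le\tfrac12N(j)+e^bc_0^{-2}\int_j^{j+1}\min_xN_x+o(n).
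\]
For $j\ge t_0$, \eqref{eq:neg} bounds the integral by $(U(j)-U(j+1))/c'+o(n)$. Summing over $j$, we get
\[
\sum_{j=r}^tN(j)\le2N(r)+c''\big(U(r)-U(t)\big)+o(n).
\]
This gives \eqref{eq:dec1}, because $\int_j^{j+1}N\le e^bN(j)+o(n)$.

If $N(t)\le n/(2\Lambda)$ for some $t\in[r,H]$, then \eqref{eq:dec2} holds at $t$ by \eqref{eq:neg}. Otherwise it holds at $t=H$, for a large integer $H$, by \eqref{eq:dec1} and $N\le B'n$.
\end{proof}

The next lemma shows that the crash after a boom costs cooperators more than the boom gave them.

\begin{lem}\label{lem:bust}
For every $L>0$ there is $\varepsilon_0>0$ with the following property. For $\varepsilon\in(0,\varepsilon_0]$ and $\Lambda\ge1$ there is $H$ such that, from a $2\varepsilon$-healthy configuration of size $n$ with $\zmax>\varepsilon$, w.o.p.
\[
U(t)+\Lambda N(t)\le-Ln\quad\text{for some }t\le H.
\]
\end{lem}

\begin{proof}
We have $g^D_x-g^C_x\ge\gamma N_x$, with $\gamma=v\min(\bT-\bR,\bS-\bP)$. Choose an integer $H_1\ge1$ with $\gamma c_1H_1/2\ge L+5$, and then $\varepsilon_0$ with $\varphi_{H_1}(2\varepsilon_0)<z_C/2$. Apply Proposition \ref{prop:step} $H_1$ times. On $[0,H_1]$ we get $\zmax\le z_C/2$ and $\min_xC_x\ge c_1n/2$. We also get $\zmin(1)\ge c\varepsilon$, so Lemma \ref{lem:decline} applies. There are at least $\varepsilon c_1n/2$ initially rich defectors, and they are all alive at time $H_1$.

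\emph{Claim.} For each integer $H'\ge H_1$ there is an integer $H''>H'$ such that w.o.p., if $U\ge-(L+2)n$ on $[0,H']$, then $\int_{H'}^{H''}N\ge n/(2v\bP)$.

To prove this, cut $[0,H']$ into cells of length $h<1$. An \emph{itinerary} assigns a site to each cell. A walk \emph{follows} it if, in each cell, the walk is at the assigned site except possibly during the first $h^2$ units of time. There are finitely many itineraries. So w.o.p.\ each is followed by the walks of at least $c'n$ initially rich defectors, where $c'$ depends on $h,H',\varepsilon$.

Consider the itinerary that maximises $g^C_x$ at the left end of each cell. The $g^C_x$ have size and total variation $O(n)$. So a walk $X$ that follows it satisfies
\[
\int_0^tg^C_{X(r)}(r)\,dr\ge U(t)-O(hn)\ge U(t)-n\qquad(t\le H'),
\]
provided $h$ is small. By Proposition \ref{prop:fluid}(b), the wealth of the corresponding defector at a time $t\in[H_1,H']$, up to and including its death, is at least
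\[
U(t)-n+\gamma c_1H_1n/2-o(n)\ge n .
\]
Thus $c'n$ defectors are alive at time $H'$, with wealth at least $n$. By (b) again, they stay alive as long as $v\bP\int_{H'}^tN\le n/2$. The claim follows for $H''>H'+1/(2v\bP c')$.

Iterate the claim a large fixed number of times, starting from $\max(H_1,t_0)$. If $U$ stayed above $-(L+2)n$, then $\int N$ would become too large for \eqref{eq:dec1}. So there is a fixed integer $H_2\ge t_0$ such that $U(t')<-(L+2)n$ for some $t'\le H_2$.

Since $U$ increases on $[0,H_1]$, there is $s\in[H_1,t']$ at which $g^C_x<0$ for all $x$. Lemma \ref{lem:max} with $\zeta_0=z_C$ gives $g^C_x\le o(n)$ after $s$. Hence $U(H_2)\le-(L+2)n+o(n)$, and we conclude by \eqref{eq:dec2} with $r=H_2$.
\end{proof}

\begin{lem}\label{lem:any}
For $0<\varepsilon\le\min(1,z_C/2)$ there are $\Lambda\ge1$ and $H$ such that, from any configuration of size $n$, w.o.p.\ one of the following holds at some time $t\le H$:
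\begin{enumerate}
\item[(i)] $U(t)+\Lambda N(t)\le(\Lambda-2)n$;
\item[(ii)] the configuration is $\varepsilon$-healthy, $N(t)\ge c_0n$, and $U(t)+N(t)\le(\Lambda-2)n$.
\end{enumerate}
\end{lem}

\begin{proof}
On $[0,1]$ we have $U+N=O(n)$. If $N(1)\le n/2$, then (i) holds for large $\Lambda$. Otherwise let $I$ be given by Lemma \ref{lem:spread}.

Suppose that $D\le\varepsilon c_0n/2$ on the first half of $I$. There $C_x\ge c_0n/2\ge c_1N$, $z_x\le\varepsilon$, and $g^D_x\ge g^C_x\ge cn$ for all $x$. By Proposition \ref{prop:fluid}(a), (b), everybody is rich at the midpoint of $I$, except for the $O(n^{1/3})$ individuals younger than $\theta$. So (ii) holds for large $\Lambda$.

Otherwise $D_y(s)\ge\eta n$ for some site $y$, some $s$ in the first half of $I$, and a constant $\eta>0$. Decrease $\eta$ so that, on $I$, $D_x\le\eta n$ implies $g^D_x\ge\eta n$. Let $f$ solve $f'=\Delta f$ with $f(s)=\eta n\mathbf 1_{\{y\}}$, and let $u_x=f_x-D_x$. If $u_x>0$ then $D_x<\eta n$, so Proposition \ref{prop:fluid}(e), (f) give \eqref{eq:G} on the rest of $I$. At the end of $I$ we thus have $D_x\ge f_x-o(n)\ge\zeta_0C_x$ for all $x$, for some $\zeta_0=\zeta_0(\varepsilon)\in(0,z_*]$. Take $t_0$ from Lemma \ref{lem:decline}. Choose $\Lambda$ so large that $U(t_0)\le(\Lambda-3)n$, and then $H$ as in \eqref{eq:dec2} with $r=t_0$. This gives (i).
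\end{proof}

\subsubsection{The length of a boom}

Fix a small $\varepsilon$, and then a large $n_0$. A configuration is \emph{expanding} if it is $\varepsilon$-healthy and has size at least $n_0$. From such a configuration, run steps until one is unsuccessful or ends with $\zmax>\varepsilon$. This is a \emph{boom}. Its number of steps is $\ell$, and it is successful if all its steps are.

Below, $\delta$ denotes a quantity that can be made arbitrarily small by choosing $\varepsilon$ small and then $n_0$ large. A step of initial size $n'$ fails with conditional probability at most $(n')^{-10}$. In a successful step, $\zmax\le2\varepsilon$, and the size is multiplied by a factor in $[e^{b-\delta},e^{b+\delta}]$. We take $\delta\le b/2$.

\begin{lem}\label{lem:boom}
Let $0<\alpha<1/\kappa<\beta$. If $\varepsilon$ is small enough and $n_0$ is large enough, the following hold for expanding configurations of size $n$.
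\begin{enumerate}
\item[(a)] $\E(\ell^\alpha)=O(n)$.
\item[(b)] For each $j$ there are $n_1$ and $c>0$ such that, if $n\ge n_1$ and $D(0)\le j$, then for all $t\ge1$,
\[
\PP(\ell\ge t,\text{ and the boom is successful})\ge c\,t^{-j\beta}.
\]
\end{enumerate}
\end{lem}

\begin{proof}
Let $a_0=20(\kappa+2)/b$. For small $u>0$ put $k=\lceil a_0\log(1/u)\rceil$. From time $k$ on, the errors on the ratios in Proposition \ref{prop:step}(a), (b) are $O(u^{\kappa+2})$. Moreover $\varphi_1(z)-z$ lies between two positive multiples of $z^{\kappa+1}$ on $[0,2\varepsilon]$.

(a) Let $J_i$ be the number of rich defectors at time $i$. We first study one step with $J_0=j\ge1$. Let $Z$ be the size at time $1$ of the Yule process generated by the birth clocks of these $j$ defectors. In this process clocks continue after death, and a ring that gives no actual birth creates a fictitious member with a fresh clock.

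If the step is successful, then $J_1\ge j$. Also, by Proposition \ref{prop:step}(d), a member that is not a real rich defector at time $1$ is, or descends from, a newborn member of one of three kinds:
\begin{itemize}
\item born after time $1-\theta$;
\item born to a parent that was itself born in the step less than $\theta$ earlier;
\item real, and dead before age $\theta$.
\end{itemize}
The first two kinds account for $O(j\theta)$ members in expectation. While $\zmax\le2\varepsilon$, the payoffs of a newborn defector dominate the walk that defines $p_D(2\varepsilon)$. So the conditional probability that a real newborn is of the third kind and that the step is successful is at most $1-p_D(2\varepsilon)+b\theta$. Its Yule family has a bounded second moment. By the Cauchy--Schwarz inequality,
\[
\E\big((Z-J_1)^+;\ \text{success}\big)=O\big(j\sqrt{\varepsilon+\theta}\big),
\]
with a constant independent of $\varepsilon$.

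Fix $\rho\in(\kappa\alpha,1)$, and let $f(j)=\Gamma(j-\rho)/\Gamma(j)$, which is of order $j^{-\rho}$. We have $f(j)-f(j+1)=\rho f(j)/j$. It follows that $\E f(Z)=e^{-b\rho}f(j)$, and that $f(J_1)\le f(Z)+(Z-J_1)^+f(j)/j$ on success. Hence
\[
\E\big(f(J_1);\ \text{success}\big)\le e^{-b\rho+\delta}f(j).
\]
After the first successful step of a boom there is a rich defector. So $\E(f(J_k);\ \ell>k)=O(e^{(-b\rho+\delta)k})$. On $\{\ell>k\}$ we have $N(k)\le ne^{(b+\delta)k}$, and Markov's inequality gives
\[
\PP\big(\ell>k,\ D(k)\le uN(k)\big)=O\big(n\,u^{\rho-2a_0\delta}\big).
\]
Suppose now that $\ell>k$ and $D(k)>uN(k)$. One more successful step gives $\zmin\ge cu$. Each later successful step increases $\zmin$ by at least $c\,\zmin^{\kappa+1}$. So the boom ends within $O(u^{-\kappa})$ steps. Thus $\PP(\ell>t)=O(n\,t^{-(\rho-2a_0\delta)/\kappa})$, which proves (a) for small $\delta$.

(b) Let $k_0=\lceil b^{-1}\log(1/u)\rceil$, and take $n_1\ge j/(c_1\varepsilon)$ large. Require that the first $k_0$ steps be successful and contain no birth of a defector. Then $\zmax\le\varepsilon$ at the end of each of them. This has probability at least
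\[
\prod_{i<k_0}\Big(e^{-bj}-(n_1e^{bi/2})^{-10}\Big)\ge c\,u^j .
\]
The process $e^{-bt}D(t)$ is a supermartingale. So with conditional probability at least $1/2$, no later step fails and $D(t)\le4je^{b(t-k_0)}$ for all $t\ge k_0$. On this event, for $k_0\le i\le k$,
\[
\zmax(i)\le\frac{D(i)}{c_1N(i)}\le u':=c'u^{1-a_0\delta}.
\]
After time $k$, and as long as $\zmax\le2u'$, each step increases $\zmax$ by $O((u')^{\kappa+1})$. For small $u$ we have $2u'\le\varepsilon$, and so $\ell\ge c''u^{-\kappa(1-a_0\delta)}$. This proves (b) for small $\delta$.
\end{proof}

\subsubsection{Proof of Theorem \ref{thm:ext}}

Fix $0<\alpha<1/\kappa<\beta$. By Proposition \ref{prop:step}(c) and geometric growth, after $i$ successful steps of a boom,
\begin{equation}\label{eq:gain}
W(i)\le W(0)+L_0N(i),\qquad L_0=\frac{2v\bR e^b}{e^{b/2}-1}.
\end{equation}
We choose the constants in the following order. First, $\varepsilon$ is small enough for Lemmas \ref{lem:any} and \ref{lem:boom}, and for Lemma \ref{lem:bust} with $L=L_0+2$. Next, $\Lambda$ is given by Lemma \ref{lem:any}. Then $H$ is large enough for Lemmas \ref{lem:bust} and \ref{lem:any}. Finally $n_0$ is large. Define
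\[
\Phi=\begin{cases}
0&\text{if }C=0,\\
W+N&\text{if the configuration is expanding},\\
W+\Lambda N&\text{otherwise.}
\end{cases}
\]
Over a bounded time, starting from size $n$, we have
\begin{equation}\label{eq:crude}
\sup\Phi\le W(0)+\Xi,\qquad\E(\Xi^2)=O(n^4).
\end{equation}
Indeed $W$ increases only through games, games occur at a rate at most $vN^2$, and $N$ is dominated by a Yule process.

We cut time into \emph{rounds} until the cooperators are extinct. Below, $n,W,\Phi$ refer to the start of a round, and $\Phi'$ to its end.

\medskip\noindent\emph{1. The configuration is expanding.}
Run a boom. If it is unsuccessful, the round ends. Otherwise let $N_*$ be the size at its end, and wait, for a time at most $H$, until the Lyapunov function is at most $(W-N_*)^+$. By \eqref{eq:gain}, Lemma \ref{lem:bust} and Proposition \ref{prop:fluid}(c), this last stage fails with probability at most $N_*^{-10}$. Let $\mathcal S$ be the event that neither a step nor the last stage fails.

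By \eqref{eq:gain}, \eqref{eq:crude} and the Cauchy--Schwarz inequality, a failure in a step or stage of initial size $n'$ contributes $O((n')^{-3})$ to $\E(\Phi'-W)^+$. These sizes grow geometrically from $n\ge n_0$, so
\begin{equation}\label{eq:round}
\E\Phi'\le W+1-\E\big(\min(W,N_*);\ \mathcal S\big).
\end{equation}
In particular $\E\Phi'\le\Phi-n/2$.

\medskip\noindent\emph{2. It is not expanding, and $n\ge n_2:=n_0/c_0$.}
Wait, for a time at most $H$, until the Lyapunov function has decreased by $n$. This happens w.o.p., by Lemma \ref{lem:any} and Proposition \ref{prop:fluid}(c). With \eqref{eq:crude} we get $\E\Phi'\le\Phi-n/2$.

\medskip\noindent\emph{3. It is not expanding, and $n<n_2$.}
Wait one unit of time. If the configuration is then expanding, continue as in case 1. By \eqref{eq:crude} and \eqref{eq:round},
\[
\E\Phi'\le\Phi+B_1-\E\big(\min(W(1),N_*);\ \mathcal S\big),
\]
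where $B_1$ is a constant and $\mathcal S$ now includes that case 1 is entered.

Suppose that $W>w_c$. With probability bounded below, the configuration at time $1$ is expanding, has $W(1)\ge W$, and satisfies the hypotheses of Lemma \ref{lem:boom}(b) with $j=\lceil n_2\rceil$. Since $N_*\ge e^{b\ell/2}$, the last expectation is at least $cW(\log W)^{-j\beta}$ for large $W$. So there is $W_0$ such that $\E\Phi'\le\Phi-n/2$ whenever $W>W_0$.

If $W\le W_0$, a defector can visit and ruin all the cooperators within the unit of time. This takes a bounded number of moves and games, so it has probability at least some $c_2>0$.

\medskip\noindent\emph{Upper bounds.}
Let $\tilde\Phi=\Phi+c_2^{-1}(B_1+n_2)\mathbf 1_{\{C>0\}}$. In every round, the expectation of $\tilde\Phi$ decreases by at least half the initial size of the round. As $\tilde\Phi\ge0$, the initial sizes $n^{(1)},n^{(2)},\dots$ of the rounds satisfy
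\[
\E\sum_in^{(i)}\le2\tilde\Phi(\sigma)<\infty.
\]
So there are finitely many rounds. By Lemma \ref{lem:boom}(a), the duration of round $i$ has a conditional moment of order $\alpha$ that is $O(n^{(i)})$. The function $t\mapsto t^\alpha$ is subadditive, hence $\E(\tau^\alpha)<\infty$. This proves almost sure extinction, and $\PP^\infty_\sigma(\tau>t)=O(t^{-\alpha})$.

The bounded and unbounded processes agree until $K$ individuals have been created. With $t=(\log K)/(2b)$, the Yule bound gives
\[
\PP^K_\sigma(\tau=\infty)\le\PP^\infty_\sigma(\tau>t)+N(0)e^{bt}/K=O\big((\log K)^{-\alpha}\big).
\]

\noindent\emph{Lower bounds.}
Suppose that $\sigma$ has two cooperators. With positive probability, the process reaches at time $1$, after a fixed number of births, an expanding configuration with one defector and size at least $\max(n_1,n_*)$. Lemma \ref{lem:boom}(b) with $j=1$ then gives $\PP^\infty_\sigma(\tau>t)\ge ct^{-\beta}$. A successful boom with $\ell\ge(2/b)\log K$ reaches size $K$. So for large $K$, Lemma \ref{lem:freeze} gives
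\[
\PP^K_\sigma(\tau=\infty)\ge c(\log K)^{-\beta}.
\]
Since $\alpha$ and $\beta$ are arbitrarily close to $1/\kappa$, the theorem is proved. \qed

\subsection{Coexistence}

\begin{proof}[Proof of Theorem \ref{thm:coex}]
Since \eqref{E} fails, either $F$ takes a negative value on $(0,z_C)$, or it is nonnegative there and has a zero. So there is $z_1\in(0,z_C)$ with $F(z_1)<0$ or $F(z_1)=F'(z_1)=0$. Let $\lambda=\frac b2\min_Ap_A(z_1)>0$. In both cases there is $h_0\in(0,z_1)$ such that $F(z_1-h)\le\lambda h/20$ for $h\in[0,h_0]$. Therefore
\[
\varphi_1(z_1-h)\le z_1-e^{-\lambda/20}h\qquad(0\le h\le h_0).
\]
Also Proposition \ref{prop:step} applies with $z=\hat z=z_1$.

With positive probability the process reaches, after a fixed number of births, a $(z_1-h_0)$-healthy configuration whose size $n$ is as large as we wish. Restart time there. We claim that after $k$ successful steps,
\[
N(k)\ge ne^{\lambda k},\qquad \zmax(k)\le z_1-h_0e^{-\lambda k/10}.
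\]
If this holds for $k$, then one more successful step gives
\[
z_1-\zmax(k+1)\ge e^{-\lambda k/10}\big(h_0e^{-\lambda/20}-O(n^{-1/10})\big)\ge h_0e^{-\lambda(k+1)/10}
\]
for large $n$. The bound on $N(k+1)$ follows from Proposition \ref{prop:step}(c). This proves the claim.

The failure probabilities add up to at most $\sum_k(ne^{\lambda k})^{-10}\le1/2$. So with positive probability all steps are successful, and then $\tau=\infty$. On this event $\mathcal G_K$ occurs for all large $K$, and Lemma \ref{lem:freeze} gives the second assertion.

Finally, suppose that $p_D<p_C$ near $0$, and choose $z_1$ with $F<0$ on $(0,z_1]$. On the same event, $z_\infty=\limsup_k\zmax(k)$ satisfies $z_\infty\le\varphi_1(z_\infty)$, so $z_\infty=0$. By Proposition \ref{prop:step}(a), $D(t)/C(t)\le\zmax(t)\to0$.
\end{proof}

\section{Proofs on newborns and large populations}\label{sec:tech}

\subsection{Proof of Lemma \ref{lem:walk}}

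(a) Let $\xi$ be a step of the walk and $\mu$ its mean. The law of $\xi$ decreases stochastically with $z$, and $\mu>0$ exactly when $z<z_A$. This gives the monotonicity of $p_A$ and the set where it is positive.

The steps are bounded and $\E\xi^2$ is bounded below. So $\psi(a)=\E e^{-a\xi}-1$ satisfies, uniformly in $z$,
\[
-a\mu+ca^2\le\psi(a)\le-a\mu+c'a^2\qquad(0\le a\le1).
\]
Let $Y_t$ be the walk run at rate $1$, and suppose that $\mu>0$. Stop the martingale $e^{-aY_t-\psi(a)t}$ at ruin, with $a$ a small multiple of $\mu$. This shows that ruin occurs at a finite time later than $r$ with probability at most $e^{-c''\mu^2r}$. For $\mu\le c$ and $a=\mu/c$, the stopped process $e^{-aY_t}$ is a bounded submartingale. So $e^{-aw_0}\le e^{O(a)}(1-p_A)$, that is, $p_A=O(\mu)$.

If $\mu\ge r^{-1/3}$, the first bound gives the required estimate. If $\mu<r^{-1/3}$, we compare with the value of $z$ for which $\mu=r^{-1/3}$. The two bounds then show that survival up to time $r$ has probability $O(r^{-1/3})$. As a uniform limit of continuous functions, $p_A$ is continuous.

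Write $1-p_A(z)$ as a sum, over the paths that end at their first ruin, of products of step probabilities. Given $z_0\in[0,z_A)$, choose $a>0$ with $\psi(a)<0$ at $z_0$. In a complex neighbourhood of $z_0$, the moduli of the step probabilities, weighted by $e^{-a\xi}$, have a sum at most some $\rho<1$. The ruin paths of length $k$ then contribute at most $\rho^k$ in modulus. So the series converges uniformly, and $p_A$ is analytic.

(b) Let $k=\lceil w_0/\bS\rceil$. Every ruin path of a cooperator contains at least $k$ losses, so $1-p_C(z)=O(z^k)$. Give the same opponents to a cooperator and a defector. If $2\bP\le\bS$, the defector does at least as well in each game. It may happen that the first $k$ opponents are defectors, that the defector wins these $k$ tosses, and that it is never ruined afterwards. Hence
\[
\Big(\frac z{2+2z}\Big)^kp_D(z)\le p_D(z)-p_C(z)\le1-p_C(z)=O(z^k).
\]

(c) With $k'=\lceil w_0/(2\bP)\rceil<k$, we have $1-p_D(z)\ge(z/(2+2z))^{k'}$, whereas $1-p_C(z)=O(z^k)$. \qed

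\subsection{Proof of Proposition \ref{prop:fluid}}

\emph{(a)} The dominating Yule process at time $H$ is a sum of $n$ independent geometric variables, so w.o.p.\ it is at most $2ne^{bH}$. We stop all martingales if the number of individuals created exceeds this value. The expected size of generation $k$ is at most $n(bH)^k/k!$, which bounds the lines of descent. The other assertions follow from Freedman's inequality, applied on all intervals with endpoints in $n^{-1}\Z$, and from Gronwall's lemma.

\medskip\noindent\emph{(b)} The drift of $Y^i$ is $g^A_{X^i}+O(1)$. Its jumps are bounded and occur at rate $O(n)$. We apply Freedman's inequality on the same intervals, for each individual.

\medskip\noindent\emph{(c)} Take a cooperator alive at time $t$. Its line of descent cuts $[0,t]$ into at most $1+\log^2n$ intervals $[s_j,s_{j+1}]$, one for each ancestor and one for itself. By (b), the wealth of the $j$-th of these individuals at time $s_{j+1}$ is at most its wealth at $s_j$, plus $U(s_{j+1})-U(s_j)+O(\sqrt n\log^2n)$. The starting wealth is at most $W(0)$ for the first individual, and is $w_0$ for the others. All the final wealths are positive, so adding the inequalities gives (c).

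\medskip\noindent\emph{(d)} Fix $x$ and $A$. Call \emph{infant death} the death, before age $\theta$, of a newborn that has not moved. Let $h(w,r;C',D')$ be the probability that a player of type $A$ with wealth $w$ survives for a time $r$, if it meets cooperators at rate $vC'$ and defectors at rate $vD'$ and never gives birth. We set $h=0$ for $w\le0$. For an individual $i$ of type $A$ born at $x$ at time $t_i$, put
\[
M_i(t)=h\big(Y^i(t),\ t_i+\theta-t;\ C_x(t_i-),D_x(t_i-)\big),\qquad t_i\le t\le t_i+\theta .
\]
We freeze $M_i$ at time $t_i+\theta$, or just before $i$ first moves or gives birth if this comes earlier.

By the backward equation for $h$, the drift of $M_i$ comes only from the change in the numbers of its opponents. So its absolute value is at most a constant times the number of moves, births and deaths in $[t_i,t_i+\theta]$. There are $O(n)$ such events, and each belongs to $O(n\theta)$ of these windows. The total drift of $\sum_{t_i\le t}(M_i(t)-M_i(t_i))$ is therefore $O(n^2\theta^2)=O(n^{2/3})$. Its martingale part has jumps at most $2$ and predictable quadratic variation $O(n^2\theta)$. So w.o.p.\ this sum is $O(n^{2/3}\log^2n)$ for all $t$.

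The variable $M_i(t)$ is the indicator that $i$ has escaped infant death, unless $t_i>t-\theta$, or $i$ moved or gave birth before age $\theta$. W.o.p.\ there are $O(n\theta)$ such exceptions.

Let $A^f_x$ count the individuals of type $A$ at $x$ with wealth above $w_c$. By Freedman's inequality and Lemma \ref{lem:walk}(a),
\begin{align*}
\sum_{t_i\le t}M_i(t_i)&=b\int_0^tA^f_x\,h(w_0,\theta;C_x,D_x)+O(\sqrt n\log^2n)\\
&=b\int_0^tA^f_x\,p_A(z_x)+O(n^{8/9}),
\end{align*}
because $N_x(\theta N_x)^{-1/3}=O(n^{8/9})$. The net migration is $\int\Delta A_x+O(\sqrt n\log^2n)$. Altogether,
\begin{equation}\label{eq:balance}
A_x(t)-A_x(s)=\int_s^t\big(\Delta A_x+b\,p_A(z_x)A^f_x\big)-\mathcal D+O(n^{9/10}),
\end{equation}
where $\mathcal D$ counts the deaths of type $A$ at $x$ in $(s,t]$ that are not infant deaths. This gives (d).

\medskip\noindent\emph{(e)} We have $A^f_x\ge A_x-Q_A$. Consider a death counted in $\mathcal D$. Let $r$ be the later of $s$ and the last arrival of this individual at $x$, by a move or by birth. By (b), it was poor at time $r$. By (b) again, $r$ is not its birth time, for it would then have died before age $\theta$. So it was poor at time $s$, or it moved while poor during $(s,t]$. W.o.p.\ the number of such moves is $d\int_s^tQ_A+O(\sqrt n\log^2n)$. Now use \eqref{eq:balance}.

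\medskip\noindent\emph{(f)} Let $\eta=n^{-1/10}$, fix $x$ and $s\in\eta\Z$, and condition on the configuration at time $s$. For each defector $i$ then at $x$, count its gains and its losses in games until it leaves or dies. A game changes the wealth of at most one defector. So Meyer's theorem represents these counting processes by independent unit Poisson processes $\Pi^+_i,\Pi^-_i$.

Let $t\in[s+\eta,s+2\eta]$. By (a), all but $O(n\eta)$ of the defectors at $x$ at time $t$ have been there since $s$ without giving birth. For each of these,
\[
Y^i(t)=Y^i(s)+\bT\,\Pi^+_i(a)-2\bP\,\Pi^-_i(a'),\qquad a=v\int_s^tC_x,\quad a'=\frac v2\int_s^t(D_x-1).
\]
We may assume that there are more than $n\eta+1$ of them, and then $a'\ge vn^{4/5}/2$. Both $a$ and $a'$ are $O(n)$. Rounding them to integers changes the right side by $O(\log^2n)$, w.o.p.

For fixed integers $a,a'$ in this range, the right sides are independent as $i$ varies. The largest atom of $\Pi_i^-(a')$ is $O(n^{-2/5})$, so each right side lies in $[-2\log^5n,2\log^5n]$ with probability $O(n^{-2/5}\log^5n)$. Hence w.o.p.\ at most $n^{9/10}$ of them do. A union bound over $x,s,a,a'$ completes the proof. \qed

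\subsection{Proof of Lemma \ref{lem:spread}}

If $N$ falls below $e^{-b}n/4$ during $[0,1]$, then $N(1)\le n/2$. Suppose that it does not. Since $z_C\ne z_D$, the continuous homogeneous function
\[
(C_x,D_x)\mapsto\max_A\min(A_x,|g^A_x|)
\]
vanishes only at the origin. So there is $a>0$ such that at each time, on the most populated site $x$, some type $A$ has $A_x\ge an$ and $|g^A_x|\ge an$.

Cut $[1/2,3/4]$ into $k$ equal intervals. One of them contains only $O(n/k)$ moves, births and deaths. Choose $x$ and $A$ at its left end. If $k$ is a large constant, at least $an/2$ individuals of type $A$ stay alive at $x$ throughout this interval, while $g^A_x$ keeps its sign and $|g^A_x|\ge an/2$. By Proposition \ref{prop:fluid}(b), they all have wealth at least $cn$, at the right end if $g^A_x>0$ and at the left end if $g^A_x<0$.

So at one of $k+1$ fixed times $r$, at least $an/2$ individuals have wealth at least $cn$. All drifts are $O(n)$, so these individuals live until $r+c'$, for some $c'\le1/4$. By independence of the walks, w.o.p.\ each site is occupied by $c''n$ of them throughout $[r+c'/2,r+c']$. \qed

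\subsection{Proof of Proposition \ref{prop:step}}

Let $(\bar C,\bar D)$ solve
\[
\bar A_x'=\Delta\bar A_x+b\,p_A(\bar z_x)\bar A_x,\qquad \bar z_x=\bar D_x/\bar C_x,
\]
with the same initial values as the process. Then
\[
\bar z_x'=F(\bar z_x)+\frac d4\sum_{y\sim x}\frac{\bar C_y}{\bar C_x}(\bar z_y-\bar z_x).
\]
By the maximum principle, $\varphi_t(\zmin(0))\le\bar z_x(t)\le\varphi_t(\zmax(0))\le\hat z$, and $\min_x\bar C_x$ is nondecreasing. The growth rates lie between $b\min_Ap_A(\hat z)$ and $b$. In particular $qA(0)\le\bar A_x(1)\le e^bA(0)$, so that
\[
\bar z_x(1)\ge qe^{-b}c_1\zmax(0),\qquad \bar C_x(1)\ge\frac{qn}{1+z_C}\ge2c_1e^bn .
\]

Stop the process when it is first at distance $\eta n$ from this solution, for a small fixed $\eta$. Before that time, $g^D_x\ge g^C_x\ge cn$ for all $x$. By Proposition \ref{prop:fluid}(b), an initially rich individual loses at most $O(\log^4n)$, and an individual that has been alive for a time $\theta$ has wealth at least $c'n^{1/3}$. The other living individuals number $O(\sqrt n)$, so $Q_A=O(\sqrt n)$.

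By Proposition \ref{prop:fluid}(d), (e), the counts therefore satisfy the integrated equations up to $O(n^{9/10})$. The vector field is Lipschitz in the region considered, uniformly in $n$, by Lemma \ref{lem:walk}(a) and homogeneity. Gronwall's lemma gives $A_x=\bar A_x+O(n^{9/10})$, so the process is not stopped before time $1$. This proves (a), (b), (d) and the bounds on $N$ in (c). The bound on $W$ follows from Proposition \ref{prop:fluid}(c).

At time $1$, only the $O(n^{1/3})$ individuals younger than $\theta$ can fail to be rich, so the configuration is healthy. If $D(0)>0$, some defector is alive at time $1$. Its line of descent has at most $\log^2n$ births, so one member of this line has been alive for a time $\theta$. By (d), that member is rich at time $1$. \qed

\end{document}
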